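# Conformal Inference for Dropouts When Outcomes Are Only Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent conformal methods give prediction intervals for the treatment effects of participants who leave an experiment. They require attrition to be conditionally independent of both potential outcomes. The usual missing at random (MAR) assumption concerns only the outcome under the assigned arm. This paper determines what coverage remains under the usual assumption. For every prediction set, the worst-case miscoverage among dropouts equals the best two-step conformal bound, with the full-sample error of the first step divided by the attrition rate. For symmetric log-concave errors of equal scale and attrition rate $r$, a nominal miscoverage of $\alpha$ becomes at most $\alpha/\sqrt r$, and this is sharp. A doubly robust recalibration restores coverage. Finally, smooth monotone selection on gains in both arms is incompatible with MAR unless effects are homogeneous or outcomes lack an exponential moment, whose order is found exactly.

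## 1 Introduction

Attrition has long complicated the analysis of social experiments (Hausman and Wise 1979). The standard remedy assumes that outcomes are missing at random: given covariates and treatment, whether an outcome is recorded does not depend on its value (Rubin 1976). This identifies the average treatment effect (ATE) in the full sample.

Song (2026) pursues a more ambitious target, the treatment effects of the dropouts themselves. The method has two steps. It builds intervals for the individual treatment effects (ITEs) of those who stay, and then expands them to those who leave. Its identifying assumption is also called MAR, but it is stronger. Attrition must in addition be unrelated to the outcome under the arm that the participant was *not* assigned.

The difference matters. Suppose a training program moves people into a new occupation, where earnings are unrelated to their prospects in the old one. Trainees who gave up good prospects resent the study and skip the follow-up survey. Their earnings are missing at random, yet they are the people who gained least. No test on the observed data can detect this.

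In this paper, I ask how well a prediction set covers the ITEs of dropouts when only the usual MAR assumption holds. The answer has three parts.

First, I give an exact formula for the worst-case coverage, with no restriction on the set or on the outcome distributions (Theorem 1). After one correction, the two-step union bound loses nothing. I also obtain exact formulas for bounded and for monotone attrition (Theorems 2 and 3).

Second, I measure the loss and repair it (Theorems 4 and 5). With normal errors and 20% attrition, the nominal 95% interval can cover as few as 89.4% of dropouts, and lengthening it by one eighth restores 95%. The dropouts' *average* effect fares worse. It is undetermined within 1.4 residual standard deviations in either direction.

Third, I determine when participants who compare their own outcome with the forgone one can produce MAR data (Theorem 6).

Section 2 reviews related work, and Section 3 sets up the problem. Section 4 derives the worst-case coverage, and Section 5 gives the calibration method. Section 6 studies attrition on gains, Section 7 gives numerical values, and Section 8 concludes.

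## 2 Current Approaches to Inference on the Attrition Group

The first line of work applies conformal inference to ITEs. For units with no observed outcome, Lei and Candès (2021) propose a Bonferroni difference of two outcome intervals and a nested two-step method. Gao, Gilbert and Han (2025) and Song (2026) combine the latter with the doubly robust calibration of Yang, Kuchibhotla and Tchetgen Tchetgen (2024). Tao, Zhou and Yang (2026) report that nesting can give longer intervals than the Bonferroni difference. Lyu et al. (2027) do use the usual MAR assumption, but they predict for a draw from the whole trial population rather than for a dropout.

A second line treats membership in the target group as latent. Dropouts form a union of principal strata (Frangakis and Rubin 2002), and the distinction between within-arm and cross-world ignorability is familiar in that literature (Qu, Lipkovich and Ruberg 2023). Means are bounded by trimming or by sensitivity models (Horowitz and Manski 1995; Lee 2009; Chen, Harhay and Li 2026). Jin, Ren and Candès (2023) calibrate conformal sets under likelihood ratio bounds. Closest to this paper, Lee (2026) shows that predicting one missing outcome in a latent subgroup of share $\pi$ requires level $\alpha\pi$. For a dropout, both outcomes are missing, and their dependence is unknown too.

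A third line addresses that dependence. Sharp bounds for a difference of variables with known marginals go back to Makarov (1981); see Fan and Park (2010) and Zhang and Richardson (2025). They are instances of transport duality (Strassen 1965; Kellerer 1984), which Ji, Lei and Spector (2023) use for inference with covariates. Among dropouts, however, even the marginals are not identified.

Our problem has both difficulties and a further one. Treated and control dropouts come from one population, so the same joint law must account for both. I handle this with a version, for measures, of the matching theorem of Mendelsohn and Dulmage (1958). To my knowledge, the resulting coverage formulas are new.

## 3 Problem Setup and Notation

Units are i.i.d., with covariates $X\in\mathbb R^k$, treatment $D\in\{0,1\}$, real potential outcomes $Y(d)$ and potential response indicators $R(d)$. Let $Y=Y(D)$, $R=R(D)$ and $\tau=Y(1)-Y(0)$. We observe $(X,D,R,RY)$. Dropouts have $R=0$.

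**Assumption 1 (Randomization).** $D\perp (Y(1),Y(0),R(1),R(0))\mid X$.

**Assumption 2 (MAR).** $Y(d)\perp R(d)\mid X$ for $d=0,1$.

**Assumption 3 (Overlap).** The functions $e_d(x)=\mathbb P(D=d\mid X=x)$ and $r_d(x)=\mathbb P(R=0\mid D=d,X=x)$ are bounded away from 0 and 1.

Given the other two assumptions, Assumption 2 says that $Y\perp R\mid X,D$. Song (2026) assumes the cross-world condition
$$(Y(1),Y(0))\perp R\mid X,D. \tag{CW}$$
To compare them, define
$$p_d=\mathbb P(R(d)=0\mid X,Y(1),Y(0)).$$
Condition (CW) says that $p_d=r_d(X)$. MAR says only that $\mathbb E[p_d\mid X,Y(d)]=r_d(X)$.

MAR identifies the conditional law $F_d(\cdot\mid x)$ of $Y(d)$. Table 1 shows what it leaves open. We fix the law of the observed data and write $\mathcal M$ for the set of full-data laws that generate it and satisfy Assumptions 1–3.

**Table 1. Conditional laws of the potential outcomes under MAR**

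| $D$ | $R$ | $Y(1)$ | $Y(0)$ |
|:-:|:-:|:-:|:-:|
| 1 | 1 | $F_1$ | ? |
| 1 | 0 | $F_1$ | ? |
| 0 | 1 | ? | $F_0$ |
| 0 | 0 | ? | $F_0$ |

*Note:* Within each arm, the two unknown laws must average to the corresponding $F_d$. Under (CW), each equals it.

A *prediction set* is a map from covariates to subsets of $\mathbb R$ with a Borel graph. The two-step method takes prediction sets $C_1,C_0$ for the potential outcomes and forms
$$\mathcal C=\begin{cases}Y-C_0(X)&\text{if }D=1,\\ C_1(X)-Y&\text{if }D=0.\end{cases}$$
It then finds a prediction set $\check C$ that usually contains $\mathcal C$, and uses the bound
$$\mathbb P(\tau\notin\check C(X)\mid R=0)\le \mathbb P(\tau\notin\mathcal C\mid R=0)+\mathbb P(\mathcal C\not\subset\check C(X)\mid R=0). \tag{1}$$
Under MAR the last term is identified. The first term on the right depends on the unknown entries of Table 1.

## 4 Conformal Inference with Attrition under MAR

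### 4.1 Average Effects in the Attrition Group

We begin with averages, for which the trimming argument of Horowitz and Manski (1995) suffices. Suppressing $x$, let $\mu_d$ be the mean of $F_d$ and put $L_d(s)=\int_0^s\{\mu_d-F_d^{-1}(v)\}\,dv$.

**Lemma 1.** *Let $\nu_0,\nu_1$ be probability kernels. Some law in $\mathcal M$ has $Y(1-d)\sim\nu_{1-d}$ given $(X,D=d,R=0)$ for both $d$ if and only if $r_d\nu_{1-d}\le F_{1-d}$ almost surely for both $d$. If the outcomes are integrable, the identified set for $\mathbb E[\tau\mid R=0]$ is*
$$\mathbb E[\mu_1-\mu_0\mid R=0]+\left[-\frac{\mathbb E[e_1L_0(1-r_1)+e_0L_1(r_0)]}{\mathbb P(R=0)},\ \frac{\mathbb E[e_1L_0(r_1)+e_0L_1(1-r_0)]}{\mathbb P(R=0)}\right].$$

*Proof.* See Appendix A.1.

This interval is a point only when $X$ determines both outcomes. Since the full-sample ATE is identified, the ATE of those who stay is otherwise not identified either.

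### 4.2 Exact Worst-Case Coverage

Fix a prediction set $\check C$. Call a pair of prediction sets $(A,B)$ *admissible* if $y_1-y_0\in\check C(x)$ whenever $y_1\in A(x)$ and $y_0\in B(x)$. Empty sets are allowed. For bounded Borel $f,g\ge0$, define the identified quantity
$$W(f,g)=\inf_{(A,B)\text{ admissible}}\mathbb E\big[f(X)\mathbf 1\{Y(1)\notin A(X)\}+g(X)\mathbf 1\{Y(0)\notin B(X)\}\big].$$

**Theorem 1.** *For every prediction set $\check C$,*
$$
\begin{aligned}
\sup_{\mathcal M}\mathbb P(\tau\notin\check C(X)\mid R=0)&=\frac{W(e_1r_1,e_1)+W(e_0,e_0r_0)}{\mathbb P(R=0)}\\
&=\inf_{C_0,C_1}\left\{\frac{\mathbb P(\tau\notin\mathcal C)}{\mathbb P(R=0)}+\mathbb P(\mathcal C\not\subset\check C(X)\mid R=0)\right\}.
\end{aligned}\tag{2}
$$
*Both terms in braces are identified. The two $W$ terms are the suprema of $\mathbb P(\tau\notin\check C(X),D=d,R=0)$ for $d=1$ and $d=0$, respectively.*

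*Proof.* See Appendices A.2 and A.3.

The upper bound is simple: every first-step error in the full sample might fall on a dropout. The content of the theorem is the converse. If *any* argument shows that a set misses fewer than a fraction $\alpha$ of dropouts in the worst case, then the corrected two-step argument shows it too, for a suitable first step.

The theorem also shows that the worst cases for the two arms can be approached in a single population. Pooling the arms therefore gives no protection. If a different set is used in each arm, the last sentence of the theorem gives the exact coverage within each arm.

### 4.3 Bounded and Monotone Attrition

One may wish to limit how strongly attrition depends on the forgone outcome.

**Theorem 2.** *Let $0\le l_d\le r_d\le u_d\le1$ be Borel functions of $x$, and put $\ell=e_1l_1+e_0l_0$. Over the laws in $\mathcal M$ with $l_d\le p_d\le u_d$ for both $d$, the supremum of $\mathbb P(\tau\notin\check C(X),R=0)$ is*
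$$W(\ell,\ell)+W\big(e_1(r_1-l_1),\,e_1(u_1-l_1)\big)+W\big(e_0(u_0-l_0),\,e_0(r_0-l_0)\big). \tag{3}$$

*Proof.* See Appendix A.3.

This covers bounds on the odds of attrition in the style of Tan (2006). It also gives a reason for nesting. Under (CW) we have $l_d=u_d=r_d$, so (3) reduces to $W(\ell,\ell)$. A single Bonferroni pair $(A,B)$ then certifies everything that can be certified. Under MAR, each arm needs its own pair, and the two-step method supplies exactly that.

Another common restriction is that treatment never causes anyone to leave (Lee 2009).

**Theorem 3.** *Suppose there are no covariates and $r_1\le r_0$. Over the laws in $\mathcal M$ with $R(1)\ge R(0)$, the supremum of $\mathbb P(\tau\notin\check C,R=0)$ is*
$$e_1W(r_1,r_0)+e_0\min\{W(1,r_0),\ W(r_1,r_0)+r_0-r_1\}.$$

*Proof.* See Appendix A.4.

With equal attrition rates, monotonicity restores the (CW) value. Section 7 shows that a small gap between the rates can undo this for control dropouts.

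### 4.4 The Size of the Coverage Loss

We now work within one covariate stratum. Let $Y(d)=\mu_d+\sigma_dZ_d$ with $\sigma_d>0$. Suppose $Z_0$ and $Z_1$ have the same positive symmetric density, nonincreasing on $[0,\infty)$. Write $S(a)=\mathbb P(|Z_d|>a)$.

**Theorem 4.**

*(i) Among Borel sets of Lebesgue measure at most $2t$, the interval $\mu_1-\mu_0\pm t$ minimizes the worst-case miscoverage of dropouts, in each arm and overall. In arm $d$ that miscoverage is*
$$\min\left\{1,\ \min_{0\le a\le t}\left[S\Big(\frac a{\sigma_d}\Big)+\frac1{r_d}S\Big(\frac{t-a}{\sigma_{1-d}}\Big)\right]\right\}. \tag{4}$$

*(ii) Let $t=(\sigma_0+\sigma_1)z$, where $S(z)=\alpha/2$. If $S$ is log-concave, then (4) is at most*
$$\alpha\, r_d^{-\sigma_{1-d}/(\sigma_0+\sigma_1)}.$$
*For Laplace errors of equal scale, (4) equals $\min\{1,\alpha/\sqrt{r_d}\}$.*

*(iii) Let the errors be standard normal, $\sigma_0=\sigma_1=\sigma$ and $r_0=r_1=r\le0.45$. At every sample size, any procedure that covers a dropout's ITE with probability at least $1-\alpha$ throughout $\mathcal M$ has expected length at least $2(1-\alpha)\sigma\sqrt{2\log(1/r)}$.*

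*Proof.* See Appendix A.5.

The interval in (ii) has coverage at least $1-\alpha$ under (CW). With equal scales, equal rates and $e_d=1/2$, a single Bonferroni pair would bound its miscoverage under MAR only by $\alpha(1+r)/(2r)$. Nesting improves this to $\alpha/\sqrt r$.

Part (iii) shows that rarer dropouts are harder to predict, whatever method is used, because a smaller group can be more unusual. Taking $S(a/\sigma)=\alpha/2$ in (4) gives a valid interval of length $(2+o(1))\sigma\sqrt{2\log(1/r)}$ as $r\to0$. The lower bound is thus asymptotically sharp up to the factor $1-\alpha$.

## 5 Conformal Inference with Doubly Robust Calibration

### 5.1 Estimation Algorithm

Theorem 1 says where to calibrate each score. The own outcome is calibrated on the dropouts of its arm, and the forgone outcome on the *entire* opposite arm. The two target indicators and their weights are
$$T_d^{\rm own}=\mathbf 1\{D=d\}(1-R),\qquad w_d^{\rm own}=\frac{r_d}{1-r_d},$$
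$$T_d^{\rm opp}=\mathbf 1\{D=1-d\},\qquad w_d^{\rm opp}=\frac{e_{1-d}}{e_d(1-r_d)}.$$
The scores below are those of Romano, Patterson and Candès (2019). The estimating functions are those of Yang, Kuchibhotla and Tchetgen Tchetgen (2024), applied to these targets.

1. On a training fold, fit Borel functions $\hat q_d^{\rm lo}\le\hat q_d^{\rm hi}$, and set $V_d=\max\{\hat q_d^{\rm lo}(X)-Y(d),\,Y(d)-\hat q_d^{\rm hi}(X)\}$. Also estimate the weights and $m_d(\eta,x)=\mathbb P(V_d>\eta\mid X=x,D=d,R=1)$.

2. On an independent calibration fold of size $n$, with sample mean $\mathbb P_n$, compute for $j\in\{\mathrm{own},\mathrm{opp}\}$
$$\hat H_d^j(\eta)=\mathbb P_n\Big[T_d^j\,\hat m_d(\eta,X)+\mathbf 1\{D=d\}R\,\hat w_d^j(X)\big(\mathbf 1\{V_d>\eta\}-\hat m_d(\eta,X)\big)\Big].$$

3. Call $t\ge0$ feasible if some real $a_0,a_1$ satisfy
$$\sum_{d=0}^1\big[\hat H_d^{\rm own}(a_d)+\hat H_{1-d}^{\rm opp}(t-a_d)\big]\le\alpha\,\mathbb P_n(1-R). \tag{5}$$
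Choose a feasible $\hat t$ within $1/n$ of the infimum, or $\hat t=\infty$ if there is none.

4. Report $\check C(x)=[\hat q_1^{\rm lo}(x)-\hat q_0^{\rm hi}(x)-\hat t,\ \hat q_1^{\rm hi}(x)-\hat q_0^{\rm lo}(x)+\hat t]$.

The search over $a_d$ divides the error budget between the two steps, so the researcher chooses only the total $\alpha\in(0,1)$.

### 5.2 Asymptotic Coverage and Length

**Theorem 5.** *Suppose $0\le\hat w_d^j\le\bar w$ for a constant $\bar w$, and $\hat m_d\in[0,1]$ is nonincreasing and right-continuous in $\eta$.*

*(i) For a new unit, with the fitted interval held fixed,*
$$\sup_{\mathcal M}\mathbb P(\tau\notin\check C(X)\mid R=0)\le\alpha+\frac{\Delta_n}{\mathbb P(R=0)},$$
*where $\Delta_n\ge0$ and, given the training fold,*
$$\mathbb E\Delta_n\le\frac{17(1+2\bar w)}{\sqrt n}+\sum_{d,j}\|\hat w_d^j-w_d^j\|_2\,\sup_\eta\|\hat m_d(\eta,\cdot)-m_d(\eta,\cdot)\|_2. \tag{6}$$

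*(ii) Suppose the model of Section 4.4 holds in every stratum, with only the means $\mu_d(x)$ varying. Take $\hat q_d^{\rm lo}=\hat q_d^{\rm hi}=\hat\mu_d$. If $\|\hat\mu_d-\mu_d\|_2$ and the right side of (6) tend to zero in probability, then $2\hat t$ converges in probability to the smallest measure of a fixed set with worst-case dropout coverage at least $1-\alpha$ within a stratum.*

*Proof.* See Appendix A.6.

The guarantee has the same product remainder as in Song (2026), and it does not use (CW).

## 6 Attrition on Gains

Which behavior yields MAR without (CW)? A natural candidate is selection on gains (Roy 1951). Within a covariate stratum, suppose
$$p_d=G_d\big(\theta\,Y(1-d)-Y(d)\big),\qquad d=0,1, \tag{7}$$
where $\theta>0$ is the weight on the forgone outcome. When $\theta=1$, attrition depends only on the ITE.

Assume each $G_d:\mathbb R\to(0,1)$ is twice differentiable with $|G_d''|<\beta|G_d'|$. Logistic links with nonzero slopes of magnitude at most $\beta$ qualify. The two links may differ, and each may increase or decrease.

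**Theorem 6.**

*(i) Suppose $\mathbb Ee^{\beta|Y(d)|}<\infty$ for both $d$. If $\theta=1$, then MAR holds if and only if $\tau$ is constant. If $\theta<1$, it holds if and only if both outcomes are constant.*

*(ii) The exponent $\beta$ cannot be lowered. For every $\beta'\in(0,\beta)$, there is a model with $\theta=1$ and logistic links of slope $\beta$ in which MAR holds, $\tau$ is not constant, and $\mathbb Ee^{\beta'|Y(d)|}<\infty$ for both $d$.*

*(iii) If $\theta>1$, bivariate normal outcomes with equal positive variances and correlation $1/\theta$ satisfy MAR for all links, and (CW) fails.*

*Proof.* See Appendix A.7.

Part (i) applies to every bounded survey scale. A researcher who believes that participants in both arms leave according to their gain, as in (7), must give up either MAR or all effect heterogeneity beyond the covariates. Part (iii) shows that any extra weight on the forgone outcome removes this restriction.

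## 7 Numerical Illustration

Take standard normal errors, unit scales and a common attrition rate $r$. With exact nuisance functions and level 0.025 in each step, the population version of the two-step method has half-length $t=2\times2.2414$. By differentiation, the inner minimum in (4) is attained at $a=t/2-\log(1/r)/t$ whenever this is nonnegative. Table 2 evaluates the resulting formulas.

**Table 2. Inference on dropouts with normal errors**

| Assumption | $r$ | Half-width of identified set for the ATE | Worst-case coverage of the nominal 95% interval | Length needed for 95% |
|:-:|:-:|:-:|:-:|:-:|
| (CW) | any | 0 | 95.0% | 8.97 |
| MAR | 0.40 | 0.97 | 92.2% | 9.63 |
| MAR | 0.20 | 1.40 | 89.4% | 10.09 |
| MAR | 0.10 | 1.75 | 85.7% | 10.52 |
| MAR | 0.05 | 2.06 | 81.2% | 10.92 |

*Note:* Entries are population values, not simulation results. Widths and lengths are in residual standard deviations.

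Under monotonicity, take $r_0=0.20$ and $r_1=0.185$. Then $W(1,r_0)\approx0.0213$, while $W(r_1,r_0)+r_0-r_1\ge0.05\,r_1+0.015>0.024$. By Theorem 3, a gap of 1.5 percentage points already exposes control dropouts to the full loss in Table 2.

The experiments reanalyzed by Song (2026) have attrition rates of about 18% and 36–41%. I have not reanalyzed those data. At such rates, the normal model suggests that the ITE intervals can be protected against failure of (CW) at modest cost. The comparisons of average effects between stayers and dropouts depend heavily on it.

## 8 Concluding Remarks

Under the usual MAR assumption, two-step conformal inference remains the right way to certify intervals for dropouts, provided the first step is calibrated on the full sample at a level scaled by the attrition rate. With that change, and with the best first step, its union bound is exact.

The results have limits. The closed forms and the length guarantee use a symmetric location-scale model. Exact minimality is proved among fixed sets, while Theorem 4(iii) gives a weaker bound for arbitrary procedures. The argument that merges the worst cases relies on there being two arms, and I do not know whether it extends to more.

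## Appendix A Technical Proofs

### A.1 Proof of Lemma 1

Necessity holds because $r_d\nu_{1-d}(\cdot)=\mathbb P(Y(1-d)\in\cdot\,,R(d)=0\mid X)$.

For sufficiency, draw the outcomes independently from $F_1$ and $F_0$ given $X$. Draw each $R(d)$ with dropout probability
$$p_d=r_d\,\frac{d\nu_{1-d}}{dF_{1-d}}\big(Y(1-d)\big)\in[0,1],$$
and draw $D$ using $X$ alone. Then $\mathbb E[p_d\mid X,Y(d)]=r_d$, so this law lies in $\mathcal M$.

Subject to $r\nu\le F_d$, the mean of $\nu$ is smallest when $\nu$ is the law of $F_d^{-1}(U)$ with $U$ uniform on $(0,r)$. It is largest when $U$ is uniform on $(1-r,1)$. These means are $\mu_d-L_d(r)/r$ and $\mu_d+L_d(1-r)/r$. Substitute them into
$$\mathbb E[\tau(1-R)]=\mathbb E\Big[e_1r_1\Big(\mu_1-\int y\,d\nu_0\Big)+e_0r_0\Big(\int y\,d\nu_1-\mu_0\Big)\Big]$$
to obtain the endpoints. Mixtures of the extreme kernels give the values in between. ∎

### A.2 Additional Lemmas

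Let $\kappa_1,\kappa_0$ be finite Borel measures on Polish spaces $\Omega_1,\Omega_0$. A *plan* is a measure $\xi$ on $\Omega_1\times\Omega_0$ whose marginals are at most $\kappa_1$ and $\kappa_0$. Write $\xi^1,\xi^0\in[0,1]$ for the densities of these marginals, and $|\xi|$ for the total mass.

**Lemma A.1 (Kellerer 1984).** *For a Borel set $N\subset\Omega_1\times\Omega_0$, the supremum of $|\xi|$ over plans concentrated on $N$ equals*
$$\inf\{\kappa_1(E_1)+\kappa_0(E_0): E_1,E_0\text{ Borel},\ N\subset(E_1\times\Omega_0)\cup(\Omega_1\times E_0)\}.$$

*Proof.* For probability measures, Corollary 2.18 and Proposition 3.3 of Kellerer (1984) state that this infimum equals the supremum of $\pi(N)$ over couplings $\pi$. In general, add an isolated point to each space to equalize the masses, and rescale. This leaves the infimum unchanged, and a coupling restricted to $N$ is a plan. Conversely, the mass of a plan on $N$ is at most the cost of any cover. ∎

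The next lemma is the version for measures of the Mendelsohn–Dulmage theorem. Its proof adapts the fixed-point proof of the Cantor–Bernstein theorem.

**Lemma A.2 (Merging).** *For any plans $\xi$ and $\zeta$, there is a plan $\lambda\le\xi+\zeta$ with $\lambda^1\ge\xi^1$ and $\lambda^0\ge\zeta^0$.*

*Proof.* Define $f_k:\Omega_1\to[0,1]$ and $g_k:\Omega_0\to[0,1]$ by
$$f_0=0,\qquad g_k=1-(f_k\xi)^0,\qquad f_{k+1}=1-(g_k\zeta)^1.$$
Both updates reverse order, and $f_1\ge f_0$. Hence $f_k$ increases and $g_k$ decreases almost everywhere. By dominated convergence, the limits satisfy $g=1-(f\xi)^0$ and $f=1-(g\zeta)^1$.

Set $\lambda=f\xi+g\zeta$. Then
$$\lambda^1=f\xi^1+1-f\in[\xi^1,1],\qquad \lambda^0=1-g+g\zeta^0\in[\zeta^0,1].\qquad∎$$

### A.3 Proof of Theorems 1 and 2

We prove Theorem 2 first. Let $I=\mathbf 1\{\tau\notin\check C(X)\}$.

**Upper bound.** By Assumption 1,
$$\mathbb P(I=1,R=0)=\mathbb E[\ell I]+\sum_d\mathbb E[e_d(p_d-l_d)I]. \tag{A1}$$
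Every admissible pair satisfies $I\le\mathbf 1\{Y(1)\notin A\}+\mathbf 1\{Y(0)\notin B\}$. Thus $\mathbb E[\ell I]\le W(\ell,\ell)$.

For the term with $d=1$, use $\mathbb E[p_1\mid X,Y(1)]=r_1$ on the first indicator and $p_1\le u_1$ on the second:
$$\mathbb E[e_1(p_1-l_1)I]\le\mathbb E\big[e_1(r_1-l_1)\mathbf 1\{Y(1)\notin A\}+e_1(u_1-l_1)\mathbf 1\{Y(0)\notin B\}\big].$$
The infimum over pairs is the second term of (3). The term with $d=0$ is symmetric.

**Three plans.** Let $\kappa_d$ be the law of $(X,Y(d))$, and let
$$N=\{((x,y_1),(x',y_0)):x=x',\ y_1-y_0\notin\check C(x)\}.$$
The covers of $N$ are exactly the complements of admissible pairs. Put $v_d=e_d(u_d-l_d)$ and $s_d=(r_d-l_d)/(u_d-l_d)$, with $0/0=0$ throughout. Fix $\varepsilon>0$.

Apply Lemma A.1 to the measures $v_1s_1\kappa_1$ and $v_1\kappa_0$. A nearly optimal measure gives no mass to $\{v_1=0\}$, so we may divide it by $v_1(x)$. Doing the same for the other two terms of (3) yields plans $\xi_1,\xi_0,\xi_*$ for $(\kappa_1,\kappa_0)$, concentrated on $N$, with
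$$\xi_1^1\le s_1,\qquad \int v_1\,d\xi_1\ge W(v_1s_1,v_1)-\varepsilon,$$
$$\xi_0^0\le s_0,\qquad \int v_0\,d\xi_0\ge W(v_0,v_0s_0)-\varepsilon,$$
$$\int\ell\,d\xi_*\ge W(\ell,\ell)-\varepsilon.$$

**One coupling.** Apply Lemma A.2 to $(\xi_1,\xi_*)$ to get $\zeta$, and then to $(\zeta,\xi_0)$ to get $\lambda$. The plan $\lambda$ is concentrated on $N$, and $\lambda^d\ge\xi_d^d$ for both $d$. On $N$, a function of $x$ can be integrated using either marginal. Since $\lambda^1\ge\zeta^1$ and $\zeta^0\ge\xi_*^0$, it follows that
$$\int\ell\,d\lambda\ge\int\ell\,d\zeta\ge\int\ell\,d\xi_*.$$

For almost every $x$, the unused measures $(1-\lambda^d(x,\cdot))F_d(\cdot\mid x)$, $d=0,1$, have a common mass $h(x)$. Take their product, divide by $h(x)$, integrate over the law of $X$, and add the result to $\lambda$. This gives a law for $(X,Y(1),Y(0))$ with the correct marginals. Under it,
$$b_d:=\mathbb E[I\mid X,Y(d)]\ge\lambda^d\ge\xi_d^d.$$

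**Attrition.** Define
$$q_d=I\,\frac{\min(b_d,s_d)}{b_d}+(1-I)\frac{(s_d-b_d)_+}{1-b_d},\qquad p_d=l_d+(u_d-l_d)q_d.$$
Then $q_d\in[0,1]$ and $\mathbb E[q_d\mid X,Y(d)]=s_d$. Hence $l_d\le p_d\le u_d$ and $\mathbb E[p_d\mid X,Y(d)]=r_d$.

Draw the $R(d)$ conditionally independently with dropout probabilities $p_d$, and draw $D$ using $X$ alone. The resulting law lies in $\mathcal M$. It satisfies $\mathbb E[\ell I]\ge\int\ell\,d\xi_*$ and
$$\mathbb E[e_d(p_d-l_d)I]=\mathbb E[v_d\min(b_d,s_d)]\ge\mathbb E[v_d\,\xi_d^d]=\int v_d\,d\xi_d.$$
By (A1), it comes within $3\varepsilon$ of (3). This proves Theorem 2.

**Theorem 1.** Taking $l_d=0$ and $u_d=1$ gives the first equality in (2). Both bounds were proved term by term, which gives the statement for each arm.

For the second equality, fix $B=C_0$ and let $A^*=\{(x,y):y-C_0(x)\subset\check C(x)\}$. Its complement is a projection of a Borel set, so $A^*$ is universally measurable. It contains every $A$ that is admissible with $B$. It also contains a Borel set of the same $\kappa_1$-measure, and that set is admissible with $B$. By Assumptions 1 and 2,
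$$W(e_1r_1,e_1)=\inf_{C_0}\big\{\mathbb P(\mathcal C\not\subset\check C(X),D=1,R=0)+\mathbb P(\tau\notin\mathcal C,D=1)\big\}.$$
Both probabilities depend only on the law of $X$ and on $e_1,r_1,F_1,F_0$. Add the symmetric identity for $D=0$ and divide by $\mathbb P(R=0)$. ∎

### A.4 Proof of Theorem 3

**Upper bound.** Since $\{R(1)=0\}\subset\{R(0)=0\}$, every admissible pair gives
$$\mathbb P(\tau\notin\check C,R(1)=0)\le\mathbb P(Y(1)\notin A,R(1)=0)+\mathbb P(Y(0)\notin B,R(0)=0).$$
By MAR, the left side is at most $W(r_1,r_0)$. Replacing $R(1)$ by $R(0)$ on the left adds at most $r_0-r_1$. By Theorem 1, the resulting probability is also at most $W(1,r_0)$.

**Lower bound.** Let $\Omega_1$ consist of two copies of $\mathbb R$, carrying $r_1F_1$ and $(1-r_1)F_1$. Let $\Omega_0=\mathbb R$ carry $r_0F_0$. Lemma A.1 provides two plans on $\{y_1-y_0\notin\check C\}$:

- a plan $\xi$ that uses only the first copy, with $|\xi|\ge W(r_1,r_0)-\varepsilon$;
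- a plan $\zeta$ with $|\zeta|\ge W(1,r_0)-\varepsilon$, obtained by splitting a plan for $(F_1,r_0F_0)$ between the copies in proportions $r_1$ and $1-r_1$.

Merge them by Lemma A.2, and let $\lambda_1,\lambda_2$ be the parts of the result on the two copies. Then $|\lambda_1|\ge|\xi|$ and $|\lambda_1|+|\lambda_2|\ge|\zeta|$. If $|\lambda_2|>r_0-r_1$, scale $\lambda_2$ down to that mass. In either case,
$$|\lambda_1|+|\lambda_2|\ge\min\{W(1,r_0),\ W(r_1,r_0)+r_0-r_1\}-\varepsilon.$$

The unused mass in $\Omega_0$ is $r_0-|\lambda_1|-|\lambda_2|$. Take all the unused mass of the first copy, and a proportional share of size $r_0-r_1-|\lambda_2|$ of the unused mass of the second. Together these match the unused mass in $\Omega_0$, so couple them with it independently. This extends $\lambda_1,\lambda_2$ to measures $\pi_1,\pi_2$ of masses $r_1$ and $r_0-r_1$. Pair the remaining mass $1-r_0$ of the second copy with an independent draw from $F_0$, and call this $\pi_3$.

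Let units from $\pi_1$ leave under both arms, units from $\pi_2$ leave only under control, and units from $\pi_3$ always stay. The outcome marginals are $F_1$ and $F_0$. The $Y(1)$-marginal of $\pi_1$ is $r_1F_1$, and the $Y(0)$-marginal of $\pi_1+\pi_2$ is $r_0F_0$. So MAR and monotonicity hold, and
$$\mathbb P(\tau\notin\check C,R=0)\ge e_1|\lambda_1|+e_0(|\lambda_1|+|\lambda_2|).$$
Let $\varepsilon\to0$. ∎

### A.5 Proof of Theorem 4

**(i)** Here $|\cdot|$ denotes Lebesgue measure. A nonempty admissible pair satisfies the Brunn–Minkowski inequality $|A|+|B|\le|\check C|\le2t$. Indeed, for compact $A$ and $B$, the sets $A-\max B$ and $\max A-B$ lie in $\check C$ and share one point. Inner regularity gives the general case.

Put $a=|A|/2$. By symmetry and unimodality, $F_1(A^c)\ge S(a/\sigma_1)$ and $F_0(B^c)\ge S((t-a)/\sigma_0)$. A pair with an empty set costs at least $\min(f,g)$. So, for constants $f$ and $g$,
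$$W(f,g)\ge\min\Big\{f,\ g,\ \min_{0\le a\le t}\big[fS(a/\sigma_1)+gS((t-a)/\sigma_0)\big]\Big\}.$$
For $\check C=\mu_1-\mu_0\pm t$, equality is attained by centered intervals or by the pairs $(\varnothing,\mathbb R)$ and $(\mathbb R,\varnothing)$. Now apply Theorem 1.

**(ii)** Let $\omega=\sigma_{1-d}/(\sigma_0+\sigma_1)$. The two arguments $a',b'$ of $S$ in (4) satisfy $(1-\omega)a'+\omega b'=z$. Log-concavity gives
$$S(a')^{1-\omega}\,\{S(b')/r_d\}^{\omega}\le(\alpha/2)\,r_d^{-\omega}. \tag{A2}$$
At $a'=z$ we have $S(a')\le S(b')/r_d$. Decrease $a'$ toward zero. If the two terms become equal, (A2) bounds their sum by $\alpha r_d^{-\omega}$. Otherwise both are at least 1 at $a'=0$. Then (A2) gives $\alpha r_d^{-\omega}\ge2$, and the claim is trivial.

For Laplace errors of equal scale, (A2) is an equality with $\omega=1/2$. By the arithmetic–geometric mean inequality, the sum is then always at least $\alpha/\sqrt{r_d}$.

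**(iii)** Put $z=\sqrt{2\log(1/r)}$, and let $\phi$ be the standard normal density. Since $r\le0.45<e^{-\pi/4}$, we have $2z\phi(z)=2zr/\sqrt{2\pi}\ge r$. Hence the uniform law $\nu_d$ on $\mu_d\pm\sigma z$ satisfies $r\nu_d\le F_d$.

Under the law constructed in Appendix A.1, a dropout's two outcomes are independent given the arm, and one of them is uniform on an interval of length $2\sigma z$. Given all observed data and any external randomness, the dropout's ITE therefore has density at most $1/(2\sigma z)$. So coverage is at most the expected length divided by $2\sigma z$. ∎

### A.6 Proof of Theorem 5

**(i)** Condition on the training fold. Let $H_d^j(\eta)=\mathbb E[T_d^jm_d(\eta,X)]$ and
$$\Delta_n=\sum_{d,j}\sup_\eta|\hat H_d^j(\eta)-H_d^j(\eta)|+|\mathbb P_n(1-R)-\mathbb P(R=0)|.$$
If $\hat t=\infty$, the coverage bound is trivial. Otherwise, $V_d\le a_d$ and $V_{1-d}\le\hat t-a_d$ together imply $\tau\in\check C(X)$. These thresholds therefore define an admissible pair for each $d$. Theorem 1 and (5) give
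$$\sup_{\mathcal M}\mathbb P(\tau\notin\check C(X),R=0)\le\sum_d\big[H_d^{\rm own}(a_d)+H_{1-d}^{\rm opp}(\hat t-a_d)\big]\le\alpha\,\mathbb P(R=0)+\Delta_n.$$

Since $\mathbb E[T_d^j\mid X]=e_d(1-r_d)w_d^j$, the bias is
$$\mathbb E\hat H_d^j-H_d^j=\mathbb E\big[e_d(1-r_d)(w_d^j-\hat w_d^j)(\hat m_d-m_d)\big].$$
The Cauchy–Schwarz inequality bounds it by the product in (6).

For the fluctuation, let $\{E_\eta\}$ be a nested family of sets and let $|f|\le b$. After symmetrization, the sums over $E_\eta$ are partial sums of independent signed terms, taken in the order in which observations enter the family. Doob's $L^2$ inequality then gives
$$\mathbb E\sup_\eta|(\mathbb P_n-\mathbb E)f\mathbf 1_{E_\eta}|\le4b/\sqrt n.$$
The same bound holds for $f\hat m_d(\eta,\cdot)$, because $\hat m_d=\int_0^1\mathbf 1\{\hat m_d>v\}\,dv$ and these sets are nested in $\eta$.

Each of the four $\hat H_d^j$ thus contributes at most $4(1+2\bar w)/\sqrt n$. The last term of $\Delta_n$ contributes at most $1/(2\sqrt n)$. This proves (6).

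**(ii)** Note that $S=1$ on $(-\infty,0]$, and define
$$U(t)=\sum_de_d\inf_{a\in\mathbb R}\big[r_dS(a/\sigma_d)+S((t-a)/\sigma_{1-d})\big].$$
Outside $[0,t]$ the bracket exceeds $r_d$, and it tends to $r_d$ as $a\to-\infty$. By Theorem 4(i), $U(t)/\mathbb P(R=0)$ is therefore the least worst-case miscoverage of a set of measure $2t$.

The function $U$ is continuous and nonincreasing, with $U(0)=\mathbb P(R=0)$ and $U(\infty)=0$. Where $U(t)<U(0)$, at least one of the two infima is attained in $[0,t]$. Since $S$ is strictly decreasing on $[0,\infty)$, $U$ is strictly decreasing from there on. Hence $U(t^*)=\alpha\,\mathbb P(R=0)$ has a unique solution, and $2t^*$ is the smallest valid measure.

Uniform continuity of $S$ and consistency of $\hat\mu_d$ give $H_d^j(\eta)\to\mathbb E[T_d^j]S(\eta/\sigma_d)$ in probability, uniformly in $\eta$. Also $\Delta_n\to0$ in probability by (6). So for each $\varepsilon>0$, with probability tending to one, $t^*+\varepsilon$ is feasible and no $t\le t^*-\varepsilon$ is. Thus $\hat t\to t^*$. ∎

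### A.7 Proof of Theorem 6

**(i)** If the arguments of $G_0$ and $G_1$ in (7) are constant, MAR holds. For the converse, define
$$K(Z)=\mathbb Ee^{\beta Z}\,\mathbb Ee^{-\beta Z}=\mathbb E\cosh\{\beta(Z-Z')\},$$
where $Z'$ is an independent copy of $Z$. We show that MAR in arm $d$ implies
$$K(Y(d))\le K(\theta Y(1-d)), \tag{A3}$$
with equality only if $\theta Y(1-d)-Y(d)$ is constant.

The link $G_d$ is continuous and strictly monotone, and $r_d$ is an average of its values. So $G_d(a)=r_d$ for some $a$. Put $g(t)=\{G_d(a+t)-r_d\}/G_d'(a)$. Then $g(0)=0$, $g'(0)=1$ and $|(\log g')'|<\beta$. Integrating, as in Bach (2010), gives
$$1-e^{-\beta t}\le\beta g(t)\le e^{\beta t}-1,$$
with both inequalities strict for $t\ne0$.

Let $T=\theta Y(1-d)-Y(d)-a$. MAR says that $\mathbb E[g(T)\mid Y(d)]=0$. Multiply the upper bound by $e^{\beta Y(d)}$ and the lower bound by $e^{-\beta Y(d)}$, and take expectations. These are finite because $g$ is bounded and $\theta\le1$. We obtain
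$$\mathbb Ee^{\beta Y(d)}\le e^{-\beta a}\,\mathbb Ee^{\beta\theta Y(1-d)},\qquad \mathbb Ee^{-\beta Y(d)}\le e^{\beta a}\,\mathbb Ee^{-\beta\theta Y(1-d)}.$$
Both are strict unless $T=0$ almost surely. Their product is (A3).

For $\theta\le1$, the hyperbolic cosine form shows that $K(\theta Z)\le K(Z)$, strictly if $\theta<1$ and $Z$ is not constant. Using (A3) in both arms,
$$K(Y(1))\le K(\theta Y(0))\le K(Y(0))\le K(\theta Y(1))\le K(Y(1)).$$
Every inequality is therefore an equality, which proves (i).

**(ii)** Use $G(t)=\epsilon e^{\beta t}/(1+\epsilon e^{\beta t})$ in both arms. As $\epsilon\to0$,
$$q^*=\frac{G(0)-G(-1)}{G(1)-G(0)}\to e^{-\beta}.$$
So we can fix $\epsilon$ and $q$ with $q^*<q<e^{-\beta'}$. Put $r=\{qG(1)+G(-1)\}/(1+q)$. Then $G(0)<r<G(1)$.

For each integer $k\ge0$, give each of the outcome pairs $(k+1,k)$ and $(k,k+1)$ weight $q^k$. Give $(0,0)$ weight $\{G(1)-r\}/\{r-G(0)\}$, and normalize.

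Given an own outcome $k\ge1$, the argument of $G$ is $+1$ or $-1$ with odds $q:1$, so the dropout probability is $r$. Given an own outcome of 0, the argument is $+1$ or 0, and the weight of $(0,0)$ again makes the probability $r$. Thus MAR holds in both arms. The ITE takes the values $-1$, 0 and 1, and the exponential moment is finite because $qe^{\beta'}<1$.

**(iii)** The variable $\theta Y(1-d)-Y(d)$ is nondegenerate, jointly normal with $Y(d)$, and uncorrelated with it. Hence $p_d$ is independent of $Y(d)$ and is not constant. ∎
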